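\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Cascaded Exponential Forgetting Algorithm with Finite Energy Gain for Time-Varying Parameters without Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops a forgetting algorithm that tracks $n$ time-varying parameters without excitation, projection or prior bounds on the parameters. For all regressors of norm at most one, the energy of its prediction error is at most $1+\varepsilon$ times the noise energy plus $O(n^5/\varepsilon^3)$ times the squared 2-variation of the parameter path, for any chosen $\varepsilon\in(0,1]$. No estimator can have a first factor below $1$ or a second below $n/11$, and the 2-variation cannot be replaced by a $p$-variation with $p>2$. The algorithm is linear in the outputs, stores $O(n^3)$ numbers and has bounded estimation variance under white noise independent of the regressors. For noise-free constant parameters, it converges exponentially under persistent excitation. Bounded covariance alone does not give such an energy bound: the regularised exponential forgetting algorithm and the gradient algorithm violate it for every choice of the two factors.
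\end{abstract}

\section{Introduction}
Recursive least squares (RLS) is made to follow time-varying parameters by discounting old data. Exponential forgetting (EF) discounts all directions at the same rate and converges exponentially under persistent excitation (PE) \cite{Johnstone}. Without PE its covariance matrix can grow without limit, and a small disturbance can then cause a large error. This is estimator windup.

Many modifications keep the covariance matrix bounded. They include directional forgetting (DF) \cite{Cao,SIFt}, selective forgetting \cite{Parkum} and stabilised forgetting \cite{Kulhavy}. Shin and Lee \cite{Shin} add a multiple of the identity to the information matrix at every step. They obtain bounds on that matrix from both sides and stability without PE. Exponential resetting \cite{Resetting} allows a general matrix in place of the identity.

These designs have two purposes: low sensitivity to noise and the ability to follow the parameters. In \cite{Shin}, the two matrix bounds serve as evidence for these two properties. However, the stability theorems there concern constant parameters. The tracking theorems in \cite{Guo,GFRLS} allow parameter variation, but assume excitation. This leaves the question that motivates the designs: can a windup-free recursion have an error controlled by the noise and the parameter variation alone, for arbitrary bounded regressors?

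Several partial answers are known. For constant parameters, the gradient algorithm has a finite, indeed optimal, energy gain \cite{Hassibi}. Herbster and Warmuth \cite{Herbster} project onto a ball known to contain the parameters. They bound the error energy in terms of the noise energy and the radius times the path length. The second-order methods of \cite{Moroshko,Jacobsen} have bounds with terms that grow with the horizon, and \cite{Jacobsen} needs no prior knowledge. Convex body chasing \cite{Sellke,Argue}, applied to control in \cite{Yu}, bounds absolute errors by path length. It uses nonlinear estimators that store the past data.

This paper answers the question with an energy bound. Parameter change is measured by the squared 2-variation $V_T$, the largest sum of squared increments along any subsequence of times. For regressors of norm at most one, the main result is
\begin{equation}\label{eq:goal}
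\sum_{t=1}^T e^2(t)\le A\sum_{t=1}^T v^2(t)+B\,V_T\qquad\text{for all }T,
\end{equation}
where $e$ is the prediction error, $v$ is the noise, $A=1+\varepsilon$ and $B=O(n^5/\varepsilon^3)$. The squared parameter error obeys a bound of the same form. I know of no earlier estimator that satisfies \eqref{eq:goal} for $n\ge2$ with any finite $A$ and $B$.

The analysis also shows why a new structure is used. If the gain of an RLS algorithm eventually depends only on the current value of a slowly turning regressor, then \eqref{eq:goal} fails. The algorithm of \cite{Shin} is of this kind. Its error can be made arbitrarily large, without noise, by a parameter that switches between two fixed values. The proposed algorithm is instead a cascade of $4n-2$ EF stages. Each stage passes on the part of the regressor that it cannot predict, and the next stage forgets at a rate set by that part. The term $\delta I$ of \cite{Shin} is replaced by information inherited from the preceding stage.

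Some ingredients are borrowed. Convex combinations of information matrices appear in \cite{Kulhavy}, eigenvalue clipping in \cite{Parkum}, and separate treatment of unexcited directions in \cite{Uzeda}. Passing a residual from stage to stage is the principle of QR arrays \cite{McWhirter}. The potential in Theorem~\ref{thm:bounds} is the barrier of \cite{BSS}, and $p$-variation is classical \cite{Young}.

Section~\ref{sec:pre} gives the setting and two lemmas. Section~\ref{sec:existing} analyses existing algorithms and the limits that apply to all estimators. Section~\ref{sec:new} introduces and analyses the new algorithm. Section~\ref{sec:app} applies it to adaptive regulation, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
The data satisfy
\begin{equation}\label{eq:model}
y(t)=\phi^T(t)\theta(t)+v(t),\qquad \theta(t),\phi(t)\in\mathbb R^n,\qquad |\phi(t)|\le1 ,
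\end{equation}
where $|\cdot|$ is the Euclidean norm. Larger regressors are handled by dividing the equation by $\max\{1,|\phi(t)|\}$. The sequences are otherwise arbitrary and may depend on past estimates. An estimator forms $\hat\theta(t)$ from the data up to time $t$. Its errors are
\[
e(t)=y(t)-\phi^T(t)\hat\theta(t-1),\qquad \tilde\theta(t)=\hat\theta(t)-\theta(t).
\]

\begin{definition}[Noise energy and 2-variation]
Let $N_T=\sum_{t=1}^Tv^2(t)$. With $\theta_0=\hat\theta(0)$ and $\theta_t=\theta(t)$ for $t\ge1$, let
\[
V_T=\max_{0\le t_0<\dots<t_k\le T}\ \sum_{i=1}^k|\theta_{t_i}-\theta_{t_{i-1}}|^2 .
\]
\end{definition}

Thus $V_T$ includes the initial error. It is at most the diameter of the path times its length, and can be far smaller. For example, suppose $|\theta(t)-\theta(s)|^2\le d^2|t-s|$ for all $t,s\ge1$. Then $\limsup V_T/T\le d^2$, although the path may be unbounded and its length may be of order $dT$.

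\begin{definition}[PE]
The regressor is persistently exciting if there are $s\ge1$ and $\gamma>0$ such that $\sum_{i=0}^{s-1}\phi(t-i)\phi^T(t-i)\ge\gamma I$ for all $t\ge s$.
\end{definition}

\begin{lemma}\label{lm:quad}
Let $J(x)=x^TRx-2r^Tx+\mathrm{const}$ be nonnegative on $\mathbb R^n$, with $R$ symmetric. Then $R\ge0$ and
\begin{equation}\label{eq:cs}
\big(u^T(r-Rx)\big)^2\le (u^TRu)\,J(x)\qquad\text{for all }u,x .
\end{equation}
If $R\le\bar rI$, then $\sqrt J$ is $\sqrt{\bar r}$-Lipschitz, and for $0<\eta\le1$,
\begin{equation}\label{eq:shift}
(1-\eta)J(b)-\frac{\bar r}{\eta}|a-b|^2\le J(a)\le(1+\eta)J(b)+\frac{2\bar r}{\eta}|a-b|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $J(x+su)=J(x)-2su^T(r-Rx)+s^2u^TRu$ is nonnegative in $s$. This gives $R\ge0$ and \eqref{eq:cs}. Taking $s=1$ then gives $\sqrt{J(x+u)}\le\sqrt{J(x)}+\sqrt{u^TRu}$. Hence $J(a)\le(1+\eta)J(b)+(1+1/\eta)\bar r|a-b|^2$, which implies the upper bound. Exchanging $a$ and $b$ and dividing by $1+\eta$ gives the lower bound.
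\end{proof}

\begin{lemma}\label{lm:smooth}
Let $\beta_t\in[0,1]$, $z_0=\theta_0$ and $z_t=(1-\beta_t)z_{t-1}+\beta_t\theta_t$. Then
\[
\sum_{t=1}^T\beta_t|\theta_t-z_{t-1}|^2\le V_T,\qquad |\theta_T-z_T|^2\le V_T .
\]
\end{lemma}
\begin{proof}
Mark time $0$, and mark each $t\ge1$ independently with probability $\beta_t$. Let $\tau(t)$ be the last mark before $t$. Then $z_{t-1}=\mathbb E\,\theta_{\tau(t)}$. By Jensen's inequality and independence,
\[
\beta_t|\theta_t-z_{t-1}|^2\le\mathbb E\big[\mathbf 1_{\{t\text{ marked}\}}|\theta_t-\theta_{\tau(t)}|^2\big].
\]
The sum over $t$ is the expected sum of squared increments between consecutive marks, which is at most $V_T$. The second claim holds because $z_T$ is a convex combination of $\theta_0,\dots,\theta_T$.
\end{proof}

\section{Analysis of Existing Forgetting Algorithms}\label{sec:existing}
\subsection{Tracking Characteristics}
RLS algorithms have the form
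\begin{equation}\label{eq:rls}
\hat\theta(t)=\hat\theta(t-1)+k(t)e(t).
\end{equation}

\begin{definition}[Settling gain]
Let $n=2$. The gain in \eqref{eq:rls} \emph{settles} if there is a continuous map $k_*$ on the unit circle, with $0<\phi^Tk_*(\phi)<2$, that has the following property. For every $\zeta>0$ there are $\omega_0>0$ and $t_0$ such that
\[
|k(t)-k_*(\phi(t))|\le\zeta\qquad\text{for }t\ge t_0,
\]
whenever the regressors are unit vectors and successive ones differ by at most $\omega_0$.
\end{definition}

The algorithm of \cite{Shin} has $k(t)=R^{-1}(t)\phi(t)$ and
\begin{equation}\label{eq:shin}
R(t)=\mu R(t-1)+\phi(t)\phi^T(t)+\delta I .
\end{equation}
For unit regressors with steps at most $\omega$, summing \eqref{eq:shin} gives
\[
R(t)=\frac{\phi(t)\phi^T(t)+\delta I}{1-\mu}+O(\omega+\mu^t).
\]
Its gain therefore settles, with $k_*(\phi)=(1-\mu)\phi/(1+\delta)$. The same argument applies to exponential resetting with any positive definite regulariser. The gradient gain $K\phi(t)$, with constant $0<K<2I$, also settles. So does the DF algorithm of \cite{Cao} when $R(0)=I/(1-\mu)$, because its information matrix then remains constant for unit regressors.

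\begin{theorem}[Failure of settling gains]\label{thm:fail}
Suppose that $n=2$ and the gain settles. For every integer $L\ge1$ there are noise-free data with unit regressors, a parameter taking two values at unit distance, and a time $T$ such that
\[
V_{T+1}\le2L,\qquad |\tilde\theta(T)|\ge L,\qquad |e(T+1)|\ge L .
\]
Hence \eqref{eq:goal} holds for no finite $A$ and $B$.
\end{theorem}
\begin{proof}
Write $\phi=(\cos\vartheta,\sin\vartheta)^T$ and $f=(-\sin\vartheta,\cos\vartheta)^T$. Set
\[
q(\vartheta)=\frac{f^Tk_*(\phi)}{\phi^Tk_*(\phi)},\qquad Q(\vartheta)=\exp\int_0^\vartheta q .
\]
Take $\zeta$ small, and take $\omega\le\min\{\zeta,\omega_0\}$ with $\pi/\omega$ an integer. Keep $\vartheta=0$ and $\theta=\hat\theta(0)$ until time $t_0$. Then move $\vartheta$ from $0$ to $\pi$ and back, $L$ times, in steps $\Delta=\pm\omega$. Let $T$ be the final time. At the start of each sweep, add the current vector $f$ to the parameter. Since $f(\pi)=-f(0)$, the parameter takes two values and $V_T\le2L$.

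Let $a=\phi^T\tilde\theta$, $g=f^T\tilde\theta$ and $h=g-q(\vartheta)a$. A parameter jump leaves $a$ unchanged and lowers $h$ by one. The estimates below are made while
\[
|\tilde\theta|\le2+L(1+Q(\pi))/\min_{[0,\pi]}Q ,
\]
and $o(\cdot)$ refers to $\zeta\to0$ with $L$ fixed.

One turn of the regressor changes the coordinates of the error to
\[
a^-=a\cos\omega+g\sin\Delta,\qquad g^-=g\cos\omega-a\sin\Delta .
\]
With $k_1=\phi^Tk$ and $k_2=f^Tk$, the update then gives $a^+=(1-k_1)a^-$ and $g^+=g^--k_2a^-$. For small $\zeta$, the factor $|1-k_1|$ is uniformly below one. Hence $a$ and $a^-$ are $O(\omega)$. Let $q^+$ be the new value of $q$. Since $q^+k_1-k_2=o(1)$ and $q$ is uniformly continuous,
\[
h^+=g^--q^+a^-+(q^+k_1-k_2)a^-=(1-q^+\Delta)h+o(\omega).
\]
Thus $Q(\vartheta)h$ changes by $o(\omega)$ at each step, and by $o(1)$ over all $2\pi L/\omega$ steps. The jumps lower it alternately by $1$ and by $Q(\pi)$. For small $\zeta$, the assumed bound on $|\tilde\theta|$ therefore persists until $T$, and
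\[
g(T)=-L(1+Q(\pi))+o(1).
\]
In particular $|g(T)|\ge L$. Finally, keep the parameter fixed and take $\phi(T+1)=f(0)$. Then $|e(T+1)|=|g(T)|$.
\end{proof}

\begin{remark}
Noise-induced drift of such algorithms is well known \cite{Sethares}. Theorem~\ref{thm:fail} needs no noise. Projection does not restore \eqref{eq:goal} when $\hat\theta(0)$ is interior to the admissible set. The jumps can be scaled down until the projection never acts, and the ratio $e^2(T+1)/V_{T+1}\ge L/2$ is unchanged.
\end{remark}

\subsection{Limits for All Estimators}
\begin{theorem}[Lower bounds]\label{thm:lower}
If an estimator satisfies \eqref{eq:goal} for all data of the form \eqref{eq:model}, then $A\ge1$ and $B\ge n/11$. No estimator satisfies \eqref{eq:goal} with finite constants if $V_T$ is replaced by either of the following:
\begin{enumerate}
\item[(i)] the squared $p$-variation $\big(\max\sum_i|\theta_{t_i}-\theta_{t_{i-1}}|^p\big)^{2/p}$, with $p>2$;
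\item[(ii)] the sum $\sum_{t=1}^T|\theta_t-\theta_{t-1}|^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Paths are described relative to $\hat\theta(0)$. The zero path with $v(1)=1$ gives $A\ge1$. In the remaining examples $v=0$.

Let $T=4^n$. Coordinate $j$ of the path starts at zero and is piecewise linear. Its knots are at the times $4^j(i-\frac12)$, $i\ge1$, and have independent random values $\pm2^j$. Different coordinates have different knot times. Let $\phi(t)$ be the $j$th unit vector at the knots of coordinate $j$, and zero at other times. Each knot value is independent of the earlier data, so
\[
\mathbb E\sum_{t\le T} e^2(t)\ge\sum_{j=1}^n (T/4^j)\,4^j=nT .
\]
For $\tau=|t-s|$,
\[
|\theta_t-\theta_s|^2\le\sum_j\min\{4^{j+1},4^{1-j}\tau^2\}\le\tfrac{32}{3}\tau .
\]
Hence $V_T\le11T$ and $B\ge n/11$.

For (i), observe one coordinate with independent values $\pm1$ at every step. The expected error energy is at least $T$, while the squared $p$-variation is at most $4T^{2/p}$. For (ii), move one coordinate linearly to a random value $\pm1$ and observe it only at time $T$. The expected squared error is at least one, while the sum in (ii) is $1/T$.
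\end{proof}

\section{New Cascaded EF Algorithm}\label{sec:new}
The design parameters are $\varepsilon\in(0,1]$ and an information threshold $\lambda$. Set
\begin{equation}\label{eq:const}
m=4n-2,\qquad \eta=\frac{\varepsilon}{8m},\qquad \lambda\ge\frac{20}{\eta},\qquad \kappa=\frac{\eta}{4\lambda}.
\end{equation}
For $R\ge0$, raise every eigenvalue below $\lambda$ to $\lambda$, and let $P(R)$ be the inverse of the resulting matrix. Let $H(R)=I-P(R)R$. These matrices commute with $R$, and
\begin{equation}\label{eq:PH}
0\le H\le I,\qquad PRP\le I/\lambda .
\end{equation}
The range of $H$ is spanned by the eigenvectors of $R$ with eigenvalues below $\lambda$.

Stage $j=1,\dots,m$ holds an information matrix $R_j$ and a vector $r_j$. They start at $I/\kappa$ and $\hat\theta(0)/\kappa$. Put $R_0\equiv0$ and $r_0\equiv0$, and write $P_j=P(R_j)$ and $H_j=H(R_j)$. Step $t$ has four parts. In the first three, $R_j$, $r_j$, $P_j$ and $H_j$ without an argument refer to time $t-1$.

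\begin{enumerate}
\item \emph{Residuals.} Set $\phi_1=\phi(t)$ and $y_1=y(t)$. For $j=1,\dots,m$, set
\begin{equation}\label{eq:res}
\phi_{j+1}=H_j\phi_j,\qquad y_{j+1}=y_j-\phi_j^TP_jr_j .
\end{equation}
\item \emph{Refresh.} Let $G=\sum\phi(i)\phi^T(i)$ and $b=\sum\phi(i)y(i)$, summed over the samples since the last refresh (initially, since time $0$), including the current one. If $G\ge I$, a refresh occurs, with $\nu=\kappa\eta/(2\tr G)$ and $c=G^{-1}b$. Otherwise set $\nu=0$ and $c=0$.
\item \emph{Forgetting.} With $\alpha_j=\kappa|\phi_j|^2$ and $\mu_j=1-\alpha_j-\nu$, set
\begin{align}
R_j(t)&=\mu_jR_j+\alpha_jR_{j-1}+\phi_j\phi_j^T-(1-\eta)\phi_{j+1}\phi_{j+1}^T+\frac{\nu}{\kappa}I,\label{eq:R}\\
r_j(t)&=\mu_jr_j+\alpha_jr_{j-1}+\phi_jy_j-(1-\eta)\phi_{j+1}y_{j+1}+\frac{\nu}{\kappa}c.\label{eq:r}
\end{align}
\item \emph{Estimate.} Using the updated values, set $\hat\theta_{m+1}=0$ and
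\begin{equation}\label{eq:est}
\hat\theta_j=P_jr_j+H_j\hat\theta_{j+1}\quad(j=m,\dots,1),\qquad \hat\theta(t)=\hat\theta_1 .
\end{equation}
\end{enumerate}

The matrices depend only on the regressors, so the estimate is linear in the outputs and $\hat\theta(0)$. The algorithm stores $O(n^3)$ numbers and needs $m$ symmetric eigendecompositions per step. The refresh is used only to obtain exponential convergence under weak PE. Note that
\[
\kappa\ge\alpha_1\ge\dots\ge\alpha_m,\qquad \nu\le\kappa,\qquad \mu_j\ge4/5 .
\]

For the analysis, define $w_j(x)=y_j-\phi_j^Tx$ and $J_*(x)=|x-c|^2/\kappa$ at each step. Define cost functions by $J_0^t=0$, $J_j^0(x)=|x-\hat\theta(0)|^2/\kappa$ for $j\ge1$, and
\begin{equation}\label{eq:J}
J_j^t=\mu_jJ_j^{t-1}+\alpha_jJ_{j-1}^{t-1}+w_j^2-(1-\eta)w_{j+1}^2+\nu J_* .
\end{equation}
By \eqref{eq:R} and \eqref{eq:r}, $J_j^t(x)=x^TR_j(t)x-2r_j^T(t)x+\mathrm{const}$.

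\subsection{Information Matrix Boundedness}
\begin{lemma}[Positivity and upper bound]\label{lm:pos}
For all $j$ and $t$, the function $J_j^t$ is nonnegative, $0\le R_j(t)\le(j/\kappa)I$, and
\begin{equation}\label{eq:stage}
\big|P_j(t)\big(r_j(t)-R_j(t)x\big)\big|^2\le J_j^t(x)/\lambda\qquad\text{for all }x.
\end{equation}
\end{lemma}
\begin{proof}
If $J_j^t\ge0$, then \eqref{eq:stage} follows from \eqref{eq:cs} and \eqref{eq:PH}. The claims hold at time $0$. Assume them at time $t-1$. By \eqref{eq:res},
\[
w_{j+1}(x)=w_j(x)-\phi_j^TP_j(r_j-R_jx).
\]
The Cauchy--Schwarz inequality therefore gives
\[
w_{j+1}^2\le\Big(|w_j|+\sqrt{J_j^{t-1}/\lambda}\Big)^2\le\Big(1+\frac1{\mu_j\lambda}\Big)\big(w_j^2+\mu_jJ_j^{t-1}\big).
\]
Since $1/(\mu_j\lambda)\le\eta$, equation \eqref{eq:J} gives $J_j^t\ge0$, and hence $R_j(t)\ge0$. Finally, $\phi_j\phi_j^T\le(\alpha_j/\kappa)I$, so
\[
R_j(t)\le\mu_jR_j+\alpha_j(R_{j-1}+I/\kappa)+\nu I/\kappa\le(j/\kappa)I. \qedhere
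\]
\end{proof}

The next theorem explains why a fixed number of stages suffices, however many time scales the regressor contains.

\begin{theorem}[Lower bound for the last stage]\label{thm:bounds}
For every regressor sequence with $|\phi(t)|\le1$ and every $t$, one has $R_m(t)\ge\lambda I$. Equivalently, $H_m(t)=0$.
\end{theorem}
\begin{proof}
The function $\Gamma(R)=\lambda\tr(R+\lambda I)^{-1}$ is convex on $\{R>-\lambda I\}$. It suffices to prove
\begin{equation}\label{eq:inv}
\Gamma(R_j(t))\le n-j/4\qquad(0\le j\le m).
\end{equation}
Indeed, $\Gamma(R_m)\le1/2$ forces every eigenvalue of $R_m$ to be at least $\lambda$. Inequality \eqref{eq:inv} holds for $j=0$. It holds at $t=0$ because $\Gamma(I/\kappa)\le n\eta/4\le1/2$.

Assume \eqref{eq:inv} at time $t-1$, and fix $j\ge1$. If $\phi_j=0$, then $R_j(t)$ is a convex combination of $R_j$ and $I/\kappa$, and \eqref{eq:inv} follows. Otherwise put $u=\phi_j/|\phi_j|$. Since $2\lambda\kappa=\eta/2$, equation \eqref{eq:R} is the convex combination
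\begin{equation}\label{eq:convex}
R_j(t)=\mu_j(R_j+D)+\alpha_j(R_{j-1}+2\lambda uu^T)+\nu I/\kappa ,
\end{equation}
where $\mu_jD=(1-\eta/2)\phi_j\phi_j^T-(1-\eta)\phi_{j+1}\phi_{j+1}^T$.

Consider the first term. Let $S=(R_j+\lambda I)^{-1}$ and $S'=(R_j+D+\lambda I)^{-1}$. Since $\|D\|\le1/\mu_j\le\lambda/2$, one has $0<S'\le(2/\lambda)I$. The matrices $S$ and $H_j$ commute, so $|S\phi_{j+1}|\le|S\phi_j|$. Hence
\[
\tr(SDS)\ge\frac{\eta}{2\mu_j}|S\phi_j|^2,\qquad \|DS\|_F\le\frac{2}{\mu_j}|S\phi_j| .
\]
The identity $S'=S-SDS+SDS'DS$ gives
\[
\tr S'-\tr S\le\Big(\frac{8}{\lambda\mu_j^2}-\frac{\eta}{2\mu_j}\Big)|S\phi_j|^2\le0,
\]
because $\eta\lambda\mu_j\ge16$. Thus $\Gamma(R_j+D)\le\Gamma(R_j)\le n-j/4$.

Consider the second term. The vector $u$ lies in the span of the eigenvectors of $R_{j-1}$ with eigenvalues below $\lambda$. For $j>1$ this follows from \eqref{eq:res}, and for $j=1$ it follows from $R_0=0$. With $S_-=(R_{j-1}+\lambda I)^{-1}$, the number $s=\lambda u^TS_-u$ is therefore at least $1/2$. By the matrix inversion lemma,
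\[
\Gamma(R_{j-1})-\Gamma(R_{j-1}+2\lambda uu^T)=\frac{2\lambda^2|S_-u|^2}{1+2s}\ge\frac{2s^2}{1+2s}\ge\frac14 .
\]
All three matrices in \eqref{eq:convex} thus have $\Gamma\le n-j/4$. Convexity proves \eqref{eq:inv} at time $t$.
\end{proof}

\begin{corollary}\label{cor:err}
At every step, $\phi_{m+1}=0$ and $y_{m+1}=e(t)$. Moreover, for every $x$,
\begin{equation}\label{eq:err}
|\hat\theta(t)-x|\le\sum_{j=1}^m\sqrt{J_j^t(x)/\lambda}.
\end{equation}
\end{corollary}
\begin{proof}
The first claim follows from $H_m=0$. With the estimates at time $t-1$, equations \eqref{eq:res} and \eqref{eq:est} show that $y_j-\phi_j^T\hat\theta_j$ does not depend on $j$. It equals $e(t)$ for $j=1$ and $y_{m+1}$ for $j=m+1$. Finally,
\[
\hat\theta_j-x=P_j(r_j-R_jx)+H_j(\hat\theta_{j+1}-x).
\]
Apply \eqref{eq:stage}, $\|H_j\|\le1$ and $H_m=0$.
\end{proof}

\subsection{Tracking Characteristics}
\begin{theorem}[Finite energy gain without excitation]\label{thm:main}
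Choose the constants as in \eqref{eq:const}, and let $B=56m^2\lambda/\eta^2$. For all data of the form \eqref{eq:model} and all $T\ge1$,
\begin{align}
\sum_{t=1}^Te^2(t)&\le(1+\varepsilon)N_T+BV_T,\label{eq:main1}\\
|\tilde\theta(T)|^2&\le\frac{4m^2}{\lambda}\big((1+\varepsilon)N_T+BV_T\big).\label{eq:main2}
\end{align}
For $\lambda=20/\eta$, one has $B=O(n^5/\varepsilon^3)$.
\end{theorem}
\begin{proof}
Put $\bar r=m/\kappa$. Define
\[
E_0=N_T,\qquad E_j=\sum_{t=1}^T\big[\alpha_jJ_j^{t-1}(\theta_t)+w_{j+1}^2(\theta_t)\big],\qquad X=\sum_{t=1}^T\nu J_*(\theta_t),
\]
where $\alpha_j$, $\nu$, $w_j$ and $J_*$ take their values at step $t$. Note that $w_1(\theta_t)=v(t)$. The quantity $E_j$ bounds the error energy that stage $j$ passes on, through forgetting and through its residual. By Corollary~\ref{cor:err}, $\sum_te^2(t)\le E_m$.

\emph{Step 1: the refresh.} Suppose that a refresh occurs at time $t$ and uses the interval $\mathcal I$. Since $G\ge I$,
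\[
|c-\theta_t|^2\le\sum_{i\in\mathcal I}\big(y(i)-\phi^T(i)\theta_t\big)^2\le2\sum_{i\in\mathcal I}v^2(i)+2\tr G\,\max_{i\in\mathcal I}|\theta_i-\theta_t|^2 .
\]
The intervals are disjoint and $\tr G\ge1$. Multiplying by $\nu/\kappa$ and summing gives
\begin{equation}\label{eq:X}
X\le\eta(N_T+V_T).
\end{equation}

\emph{Step 2: one stage.} Fix $j$. Let $z_t$ be the sequence of Lemma~\ref{lm:smooth} with $\beta_t=1-\mu_j=\alpha_j+\nu$. At step $t$, write
\[
\beta=\beta_t,\qquad J=J_j^{t-1},\qquad J_-=J_{j-1}^{t-1},\qquad \xi=\frac{\bar r}{\eta}|\theta_t-z_{t-1}|^2 .
\]
One has $|z_t-\theta_t|\le|z_{t-1}-\theta_t|$. The quadratic parts of $J$, $J_-$ and $J_*$ are at most $\bar rI$. Those of $w_j^2$ and $w_{j+1}^2$ are at most $|\phi_j|^2I\le\beta\bar rI$. Convexity of $J$ and \eqref{eq:shift} give
\begin{align*}
J(z_t)-J(z_{t-1})&\le\beta\big(J(\theta_t)-J(z_{t-1})\big)\le\eta\beta J(\theta_t)+\beta\xi,\\
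-\beta J(z_t)&\le-(1-\eta)\beta J(\theta_t)+\beta\xi,\\
(\alpha_jJ_-+\nu J_*)(z_t)&\le(1+\eta)(\alpha_jJ_-+\nu J_*)(\theta_t)+2\beta\xi,\\
w_j^2(z_t)&\le(1+\eta)w_j^2(\theta_t)+2\beta\xi,\\
-(1-\eta)w_{j+1}^2(z_t)&\le-(1-2\eta)w_{j+1}^2(\theta_t)+\beta\xi .
\end{align*}
By \eqref{eq:J}, the left-hand sides add up to $J_j^t(z_t)-J_j^{t-1}(z_{t-1})$.

Sum over $t$. Use $J_j^0(z_0)=0$ and $\beta\ge\alpha_j$. Use also $\alpha_j\le\alpha_{j-1}$ if $j>1$, and $J_-=0$ if $j=1$. Lemma~\ref{lm:smooth} bounds $\sum_t\beta\xi$ by $\bar rV_T/\eta$. The result is
\begin{equation}\label{eq:rec}
J_j^T(z_T)+(1-2\eta)E_j\le(1+\eta)(E_{j-1}+Y),\qquad Y=X+\frac{7\bar r}{\eta}V_T .
\end{equation}

\emph{Step 3: the cascade.} Since $\eta\le1/8$, one has $(1+\eta)/(1-2\eta)\le1+4\eta$. By induction from \eqref{eq:rec}, both $E_j$ and $J_j^T(z_T)$ are at most $(1+4\eta)^j(N_T+jY)$. By \eqref{eq:X} and $m\eta=\varepsilon/8$, this is at most
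\[
\exp(\varepsilon/2)\Big[\Big(1+\frac\varepsilon8\Big)N_T+\frac{8m\bar r}{\eta}V_T\Big]\le(1+\varepsilon)N_T+BV_T=:Z .
\]
Here $\exp(5\varepsilon/8)\le1+\varepsilon$ on $[0,1]$, and $B=14m\bar r/\eta$. This proves \eqref{eq:main1}.

Lemmas~\ref{lm:quad} and \ref{lm:smooth} also give
\[
\sqrt{J_j^T(\theta_T)}\le\sqrt Z+\sqrt{\bar rV_T}\le2\sqrt Z .
\]
Substitution in \eqref{eq:err} proves \eqref{eq:main2}.
\end{proof}

\begin{corollary}[No windup]\label{cor:windup}
Suppose that the regressors are independent of the noise, and that the noise is uncorrelated with zero mean and variance at most $\sigma^2$. For every $T$, the contribution of the noise to $\hat\theta(T)$ has covariance at most $(8m^2\sigma^2/\lambda)I$.
\end{corollary}
\begin{proof}
Fix the regressors and a unit vector $u$. By linearity, the contribution in direction $u$ is $\sum_th_tv(t)$, with coefficients that depend only on the regressors. Inequality \eqref{eq:main2} with $V_T=0$ holds for every noise sequence. Hence $\sum_th_t^2\le8m^2/\lambda$.
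\end{proof}

\begin{remark}
If $|v(t)|\le\bar v$ and $|\theta(t)-\theta(s)|^2\le d^2|t-s|$, the limiting mean-square prediction error is at most $(1+\varepsilon)\bar v^2+Bd^2$. Neither $\bar v$ nor $d$ enters the algorithm. Since $V_T$ is at most diameter times length, \eqref{eq:main1} also gives a bound of the type in \cite{Herbster} without knowledge of the radius. The constant in \cite{Herbster} does not depend on $n$, whereas Theorem~\ref{thm:lower} shows that a constant multiplying $V_T$ must.
\end{remark}

\subsection{Stability Characteristics}
\begin{theorem}[Stability and convergence]\label{thm:stab}
Let $\theta$ be constant and $v=0$, and write $\tilde\theta(0)=\hat\theta(0)-\theta$. Then
\begin{equation}\label{eq:stab}
|\tilde\theta(t)|^2\le\frac{8m^2}{\eta}\prod_{i=1}^t\big(1-\nu(i)\big)\,|\tilde\theta(0)|^2 .
\end{equation}
Thus the error is Lyapunov stable without PE, and under PE it converges to zero exponentially. At any time for which $R_1(t)\ge\lambda I$, one also has
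\begin{equation}\label{eq:ef}
|\tilde\theta(t)|^2\le\frac4\eta\prod_{i=1}^t\mu_1(i)\,|\tilde\theta(0)|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $W(t)=\sum_{j=1}^m(1-\eta)^{j-1}J_j^t(\theta)$. Here $w_1(\theta)=0$, and $c=\theta$ at each refresh. In the weighted sum of \eqref{eq:J}, the residual terms telescope to $-(1-\eta)^me^2(t)$. Since $\alpha_{j+1}\le\alpha_j$, each inherited term is at most the corresponding forgotten term. Hence $W(t)\le(1-\nu(t))W(t-1)$.

By \eqref{eq:err} and $(1-\eta)^m\ge1/2$, one has $|\tilde\theta(t)|^2\le2mW(t)/\lambda$. Also $W(0)\le m|\tilde\theta(0)|^2/\kappa$. These inequalities give \eqref{eq:stab}.

Under PE, a refresh occurs at least once in every $\ell=s\lceil1/\gamma\rceil$ steps. At each refresh, $\tr G\le\ell$ and $\nu\ge\kappa\eta/(2\ell)$. The product in \eqref{eq:stab} therefore decays exponentially.

Finally, \eqref{eq:J} gives $J_1^t(\theta)\le\mu_1(t)J_1^{t-1}(\theta)$. If $R_1(t)\ge\lambda I$, then $H_1(t)=0$, and \eqref{eq:stage} gives \eqref{eq:ef}.
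\end{proof}

\begin{remark}
While $R_1\ge\lambda I$, the later stages do not affect the estimate. Apart from the refresh, the first stage is then the ordinary EF algorithm with forgetting factor $1-\kappa|\phi(t)|^2$. Inequality \eqref{eq:ef} retains the corresponding exponential rate.
\end{remark}

Table~\ref{tab:sum} compares the results.

\begin{table}[ht]
\centering
\caption{Summary of Analysis Results}\label{tab:sum}
\begin{tabular}{llll}
\hline
Algorithm & Windup without PE & Bound \eqref{eq:goal} & Convergence with PE\\
\hline
EF & Possible & -- & Exponential \cite{Johnstone}\\
Regularised EF \eqref{eq:shin} & No \cite{Shin} & Fails (Thm \ref{thm:fail}) & Exponential \cite{Shin}\\
Cascaded EF & No (Cor \ref{cor:windup}) & Holds (Thm \ref{thm:main}) & Exponential (Thm \ref{thm:stab})\\
\hline
\end{tabular}
\end{table}

\section{Application to Adaptive Regulation}\label{sec:app}
Theorem~\ref{thm:main} holds pathwise, so it applies in closed loop. Consider the plant
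\[
x(t)=\varphi^T(t)\theta(t)+u(t-1)+w(t),\qquad \varphi(t)=(x(t-1),\dots,x(t-n))^T,
\]
with unmodelled dynamics satisfying $|w(t)|\le\bar w|\varphi(t)|$. Use the control $u(t-1)=-\varphi^T(t)\hat\theta(t-1)$. Give the algorithm the data $\phi(t)=\varphi(t)/|\varphi(t)|$ and $y(t)=(x(t)-u(t-1))/|\varphi(t)|$, both taken as zero when $\varphi(t)=0$.

\begin{corollary}
If
\[
(1+\varepsilon)\bar w^2+B\limsup_{T\to\infty}\frac{V_T}{T}<\frac1{16n^2},
\]
then $x(t)\to0$ exponentially from every initial condition. The parameters need not be bounded.
\end{corollary}
\begin{proof}
One has $|v(t)|\le\bar w$ and $|x(t)|=|e(t)||\varphi(t)|$. Let $a=2^{-1/n}\le1-1/(2n)$ and $U(t)=\sum_{i=0}^{n-1}a^i|x(t-i)|$. Then $|\varphi(t)|\le2U(t-1)$, so
\[
U(t)\le(a+2|e(t)|)U(t-1).
\]
The inequalities between the geometric, arithmetic and quadratic means give
\[
U(T)\le\Big(a+2\Big[\frac1T\sum_{t=1}^Te^2(t)\Big]^{1/2}\Big)^TU(0).
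\]
By \eqref{eq:main1}, the base has upper limit below one.
\end{proof}

\section{Conclusion}\label{sec:con}
For bounded regressors, a linear recursion of fixed size can have finite energy gain from both noise and parameter variation, with no excitation or projection. Among $p$-variations, the exponent $2$ is the largest for which this is possible, and the noise factor can be arbitrarily close to its lower limit. Bounds on a single information matrix do not provide this property. The cascade provides it while keeping bounded estimation variance and exponential convergence under PE.

Two limitations remain. The constant $B$ is large and has not been optimised, and its growth in $n$ is only located between $n$ and $n^5$. Also, \eqref{eq:main2} depends on the accumulated noise energy and variation, so it does not assert bounded estimates under persistent adversarial disturbances. The results are analytical, and the practical tuning of the algorithm has not been studied.

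\end{document}
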